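# Exact Rates of Multiclass Empirical Risk Minimization Methods Based on Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the constrained comparison method for $K$ classes, over weighted votes of total weight $\lambda$ whose base classifiers have shatter exponent $d$. Under mild conditions on the convex loss, the method is consistent for $\lambda_n=o(n^{1/2+1/(2d)})$, and this range is best possible. For the exponential loss, the theorem of Chen and Sun (2006) requires $\lambda_n=O(\ln n)$. We also find exact worst-case rates in terms of $t=\lambda^{2d/(d+1)}/n$. When the approximation error vanishes, the excess error has order $t^{1/2}$ for the hinge loss, $t^{(d+1)/(4d+2)}$ for its higher powers, and $t^{1/(2K)}$ for the exponential loss. The first two rates are minimax optimal. The third is not, and its exponent deteriorates with the number of classes. The upper bounds rest on an inequality between the classification error and a truncated convex risk.

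**Keywords:** multiclass classification, consistency, empirical risk minimization, constrained comparison method, weighted voting, lower bounds

## 1. Introduction

We ask how fast empirical risk minimization (ERM) over weighted votes approaches the Bayes error in multiclass classification.

Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,K\}$, $K\ge2$, and put $q_c(x)=\mathbb P\{Y=c\mid X=x\}$. A classifier $h$ has error $\mathcal R(h)=\mathbb P\{h(X)\ne Y\}$, and $\mathcal R^*$ is the least possible error. A vector function $\mathbf f$ defines the classifier $C(\mathbf f)(x)=\arg\max_cf_c(x)$. Ties always go to the smallest index.

Let $\phi$ be a convex loss and write $g(u)=\phi(-u)$. The constrained comparison method (Lee et al., 2004; Zhang, 2004) uses

$$\Psi_y(\mathbf f)=\sum_{c\ne y}g(f_c),\qquad \mathbf f\in\Omega=\Big\{\mathbf f\in\mathbb R^K:\sum_cf_c=0\Big\}.$$

Its risk is $\mathcal E(\mathbf f)=\mathbb E\Psi_Y(\mathbf f(X))$, with infimum $\mathcal E^*$ over measurable $\mathbf f:\mathcal X\to\Omega$. The empirical risk on $n$ independent samples is $\mathcal E_n(\mathbf f)$.

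Let $\mathbf T(c)\in\Omega$ have $c$-th component $K-1$ and all other components $-1$. A set $\mathcal H$ of base classifiers generates the weighted votes

$$\mathcal F_\lambda=\Big\{\sum_{j=1}^J\beta_j\mathbf T(h_j(\cdot)):\ J\ge1,\ \beta_j>0,\ h_j\in\mathcal H,\ \sum_j\beta_j=\lambda\Big\}.$$

Given a tolerance $\varepsilon_n\ge0$, the ERM scheme returns $\hat{\mathbf f}\in\mathcal F_\lambda$ with

$$\mathcal E_n(\hat{\mathbf f})\le\inf_{\mathbf f\in\mathcal F_\lambda}\mathcal E_n(\mathbf f)+\varepsilon_n.\tag{1}$$

We denote the expected excess error and the approximation error by

$$\Delta_n=\mathbb E\mathcal R(C(\hat{\mathbf f}))-\mathcal R^*,\qquad \mathcal D(\lambda)=\inf_{\mathbf f\in\mathcal F_\lambda}\mathcal E(\mathbf f)-\mathcal E^*.$$

Extending the binary theorem of Lugosi and Vayatis (2004), Chen and Sun (2006, Theorem 3.3) prove that $\Delta_n\to0$ for base classes of finite VC dimension. They assume regularity conditions on $\phi$, that $\mathcal D(\lambda)\to0$, and that

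$$\lambda_n\to\infty,\qquad \lambda_n\phi'(-\lambda_n(K-1))\sqrt{\ln n/n}\to0.\tag{2}$$

This forces $\lambda_n=o(\sqrt{n/\ln n})$ for every loss, and $\lambda_n=O(\ln n)$ for the exponential loss. Their main tool, Theorem 2.4, bounds the excess error by the excess risk. Such bounds have since been generalized and sharpened by Ávila Pires et al. (2013), Ávila Pires and Szepesvári (2016), Awasthi et al. (2022) and Mao et al. (2023, 2024). These results compare population risks and do not remove (2).

More is known for $K=2$. Blanchard et al. (2003) prove oracle inequalities for penalized votes. Steinwart (2009) refines them and obtains faster rates by adding artificial label noise. Bartlett and Traskin (2007) use clipped scores to prove the consistency of AdaBoost stopped after $n^{1-\varepsilon}$ steps.

Our goal is to find the exact behavior of (1), without changing the algorithm. Let $d$ be a shatter exponent of $\mathcal H$ (see Assumption 3.1; the VC dimension is always admissible), and put

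$$\rho=\frac{2d}{d+1},\qquad t=\frac{\lambda^\rho}{n}.\tag{3}$$

We replace the second condition in (2) by $t\to0$, which does not involve the loss, and show that this is sharp. We then determine the worst-case order of $\Delta_n$ for exact minimizers, over base classes and over distributions with $\mathcal D(\lambda)=0$. For large $n$ and $\ln n\le\lambda\le n^{1/\rho}$, the orders are as follows.

| $\phi(x)$ | order of $\Delta_n$ | best order for any learning rule |
|---|---|---|
| $(\frac1{K-1}-x)_+$ | $t^{1/2}$ | $t^{1/2}$ |
| $(\frac1{K-1}-x)_+^p,\ p>1$ | $t^{1/(2+\rho)}$ | $t^{1/(2+\rho)}$ |
| $e^{-x}$ | $t^{1/(2K)}$ | $t^{1/(2+\rho)}$ |

The bounds match up to constants independent of $n$ and $\lambda$. The last row is our main finding. As far as we know, it is new even for $K=2$.

The other exponents have precedents. The number $\rho$ comes from the entropy of convex hulls, and it appears in the bounds of Alon et al. (2021) on shattering by votes. The number $1/(2+\rho)$ equals the exponent $(V+2)/(4V+4)$ of Blanchard et al. (2003) when $V$ is read as the $L^2$ covering exponent $2d$.

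Section 2 bounds the excess error by a truncated risk. Section 3 deduces consistency and the upper bounds. Section 4 proves the lower bounds.

Throughout, $\lesssim$ hides a constant depending only on $\phi$, $K$ and the constants in the stated hypotheses. Suprema and estimators are assumed measurable.

## 2. Bounding Classification Error by Truncated Risk

In this section we show that the loss can be truncated without weakening the comparison between error and risk. Clipping is a known device in binary classification (Chen et al., 2004; Bartlett and Traskin, 2007). Here the level depends on the class and on $\mathbf q(x)$, and this dependence produces the sharp rate.

**Assumption 2.1** *The function $\phi:\mathbb R\to\mathbb R$ is convex and nonincreasing, tends to $0$ at $+\infty$, is differentiable at every point of $(-\infty,0]$, and satisfies $\phi'(0)<0$.*

The differentiability requirement is that of Zhang (2004). The assumption is weaker than Assumption 2.3 of Chen and Sun (2006), and it admits the hinge loss.

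For a probability vector $\mathbf q$, let $j=\arg\max_cq_c$, $w_c=1-q_c$ and $w=w_j$. Then $w_c\ge1/2$ for $c\ne j$. We write $j(x)$ and $w(x)$ when $\mathbf q=\mathbf q(x)$. Put

$$W(\mathbf q,\mathbf f)=\sum_cw_cg(f_c),\qquad W^*(\mathbf q)=\inf_{\mathbf f\in\Omega}W(\mathbf q,\mathbf f),\qquad B=2(K-1)g(0).$$

Thus $\mathcal E^*=\mathbb EW^*(\mathbf q(X))$ and $W(\mathbf q,\mathbf 0)=B/2$. Taking $\mathbf f=s\mathbf T(j)$ gives

$$W^*(\mathbf q)\le w\,g((K-1)s)+(K-1)g(-s),\qquad s\ge0.\tag{4}$$

In particular, $W^*(\mathbf q)=0$ if $w=0$. If $w>0$, then $W(\mathbf q,\cdot)$ is coercive on $\Omega$ and attains its minimum.

For $\varepsilon\in[0,1]$, let $\delta(\varepsilon)$ be the infimum of $W(\mathbf q,\mathbf f)-W^*(\mathbf q)$ over all $\mathbf q$, $\mathbf f\in\Omega$ and $i$ with $f_i=\max_cf_c$ and $q_j-q_i=\varepsilon$. Let $\psi$ be the largest convex minorant of $\delta$. This is the usual optimal comparison function (Bartlett et al., 2006; Steinwart, 2007). We have $\delta(0)=\psi(0)=0$, and $\psi$ is nondecreasing.

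The following estimate uses the two-coordinate exchange argument of Ávila Pires et al. (2013) and Awasthi et al. (2022).

**Lemma 2.2** *Under Assumption 2.1, $\psi(\varepsilon)>0$ for $\varepsilon>0$. If $g$ is $C^2$ on a neighborhood of $[0,\infty)$, then $\psi(\varepsilon)\gtrsim\varepsilon^2$. If $\phi(x)=(\frac1{K-1}-x)_+$, then $\psi(\varepsilon)\ge\varepsilon/(K-1)$.*

**Proof.** Define $M>0$ by $g(M)=B$, and let

$$\theta(s)=\max_{0\le u\le M}\{g(u+s)+g(u-s)-2g(u)\}.$$

Take $(\mathbf q,\mathbf f,i)$ admissible for some $\varepsilon>0$. Since $\mathbf 0$ is admissible in place of $\mathbf f$, we may assume $W(\mathbf q,\mathbf f)\le B/2$. Then $u=f_i\in[0,M]$.

Lower $f_i$ by $s\ge0$ and raise $f_j$ by $s$. Since $f_j\le u$, convexity gives

$$W(\mathbf q,\mathbf f)-W^*(\mathbf q)\ge w_i\big(g(u)-g(u-s)\big)-w_j\big(g(u+s)-g(u)\big)\ge\varepsilon g'(0)s-\theta(s).$$

The last expression is affine in $\varepsilon$ and nonpositive at $0$, so it is at most $\psi(\varepsilon)$.

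By Dini's theorem $\theta(s)/s\to0$ as $s\downarrow0$, which proves the first claim. In the $C^2$ case $\theta(s)\lesssim s^2$ for small $s$, and we take $s$ to be a small multiple of $\varepsilon$. For the hinge loss, $\theta(1/(K-1))=0$. ■

Let $b:\mathcal X\to[B,\infty)$ be measurable. Set $b_c(x)=b(x)$ if $c=j(x)$, and $b_c(x)=B$ otherwise. Define

$$\Psi^b(x,y,\mathbf f)=\sum_{c\ne y}\min\{g(f_c),b_c(x)\},\qquad \mathcal E^b(\mathbf f)=\mathbb E\Psi^b(X,Y,\mathbf f(X)),$$

$$\omega(b)=\mathbb E\big(W^*(\mathbf q(X))-w(X)b(X)\big)_+.$$

**Theorem 2.3** *Under Assumption 2.1, every measurable $\mathbf f:\mathcal X\to\Omega$ satisfies*

$$\psi\big(\mathcal R(C(\mathbf f))-\mathcal R^*\big)\le\mathcal E^b(\mathbf f)-\mathcal E^*+\omega(b).$$

**Proof.** Fix $x$, and let $i=C(\mathbf f)(x)$, $\varepsilon=q_j-q_i$ and $W^b=\sum_cw_c\min\{g(f_c),b_c\}$. We claim that

$$W^b-\min\{W^*(\mathbf q),wb\}\ge\delta(\varepsilon).\tag{5}$$

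If no coordinate is truncated, then $W^b=W(\mathbf q,\mathbf f)$, and (5) follows from the definition of $\delta$.

If $g(f_c)>B$ for some $c\ne j$, then $W^b\ge B/2=W(\mathbf q,\mathbf 0)\ge W^*(\mathbf q)+\delta(\varepsilon)$.

In the remaining case $g(f_j)>b\ge B\ge g(f_c)$ for all $c\ne j$. Hence $i=j$, $\varepsilon=0$ and $W^b\ge wb$.

This proves (5). Now integrate, and use $\delta\ge\psi$ and Jensen's inequality. ■

The choice $b=B+W^*/w$, with $b=B$ where $w=0$, makes $\omega(b)=0$. Since $\mathcal E^b\le\mathcal E$, Theorem 2.3 strengthens the optimal untruncated inequality. In particular it strengthens Theorem 2.4 of Chen and Sun (2006), whose proof bounds $\delta$ below by a power function.

For faster rates we need a variance bound. Where $w(x)>0$, let $g_c^*(x)=g(f_c^*(x))$, with $\mathbf f^*(x)$ the minimizer of $W(\mathbf q(x),\cdot)$ of least norm. Where $w(x)=0$, let $g_c^*(x)=0$. In both cases $\sum_cw_cg_c^*=W^*$.

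**Lemma 2.4** *Let Assumption 2.1 hold. Suppose there are constants $b\ge B$ and $\zeta>0$ such that $W^*(\mathbf q(X))\le b\,w(X)$ almost surely and $e^{-\zeta g}$ is concave on $\{g\le2b\}$. Then*

$$\ell_{\mathbf f}(x,y)=\sum_{c\ne y}\big(\min\{g(f_c(x)),2b\}-g_c^*(x)\big)$$

*satisfies $|\ell_{\mathbf f}|\le2Kb$, $\ \psi(\mathcal R(C(\mathbf f))-\mathcal R^*)\le\mathbb E\ell_{\mathbf f}$ and $\mathbb E\ell_{\mathbf f}^2\lesssim\mathbb E\ell_{\mathbf f}$.*

**Proof.** Where $w>0$ we have $g_c^*\le W^*/w_c\le b$, which gives the first claim. The second follows from Theorem 2.3, since $\omega(b)=0$ and $\mathbb E\ell_{\mathbf f}\ge\mathcal E^b(\mathbf f)-\mathcal E^*$.

For the third, fix $x$ and put

$$U=\sum_cw_c\min\{g(f_c),2b\},\qquad S=\sum_cw_c\big(\min\{g(f_c),2b\}-g_c^*\big)^2.$$

Given $X=x$, the mean of $\ell_{\mathbf f}$ is $U-W^*$ and its second moment is at most $KS$. If $U\ge2W^*$, then $S\le2b(U+W^*)\le6b(U-W^*)$.

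If $U<2W^*$, then $w>0$. No coordinate is truncated, because otherwise $U\ge2bw\ge2W^*$. For $u,v\in\{g\le2b\}$, concavity of $e^{-\zeta g}$ gives

$$g(u)+g(v)-2g\Big(\frac{u+v}2\Big)\ge\frac2\zeta\ln\cosh\frac{\zeta(g(u)-g(v))}2\gtrsim(g(u)-g(v))^2.$$

Therefore $S\lesssim U+W^*-2W(\mathbf q,(\mathbf f+\mathbf f^*)/2)\le U-W^*$. ■

## 3. Consistency and Rates of Weighted Voting Schemes

We now apply Section 2 to the scheme (1). The truncation enters only the analysis, so it may depend on the unknown distribution.

**Assumption 3.1** *There are a constant $A$ and an integer $d\ge1$ such that, for every $c$ and $m\ge1$, the sets $\{x:h(x)=c\}$, $h\in\mathcal H$, have at most $Am^d$ distinct traces on any $m$ points.*

If these families have VC dimension at most $V$, where $V\ge1$, Sauer's lemma allows $d=V$. For decision stumps one may take $d=1$ in every input dimension.

Let $\mathcal V_c$ be the convex hull of the indicators of these sets, and let $Q$ be a finitely supported probability measure. By Haussler's packing lemma (Haussler, 1995; see Matoušek, 1999, Chapter 5, for the shatter function form), the indicators have $L^2(Q)$ covering numbers $\lesssim\varepsilon^{-2d}$ for $\varepsilon\le1$. Theorem 2.6.9 of van der Vaart and Wellner (1996) states that covering numbers $O(\varepsilon^{-V})$ give entropy $O(\varepsilon^{-2V/(V+2)})$ for the convex hull. Hence, uniformly in $Q$,

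$$\ln N(\varepsilon,\mathcal V_c,L^2(Q))\lesssim\varepsilon^{-\rho}.\tag{6}$$

Write $z=(x,y)$, and let $P$ and $P_n$ denote the true and empirical means.

**Lemma 3.2** *Let Assumption 3.1 hold and $\lambda\ge1$. Let $u_{\mathbf f}(z)=u(z,\mathbf f(x))$, where*

$$|u(z,\mathbf v)|\le G(z),\qquad |u(z,\mathbf v)-u(z,\mathbf v')|\le G(z)\max_c|v_c-v_c'|.$$

*(a) We have $\mathbb E\sup_{\mathcal F_\lambda}|Pu_{\mathbf f}-P_nu_{\mathbf f}|\lesssim\sqrt{t\,PG^2}$.*

*(b) If $t\le1$, $G$ is constant, and $Pu_{\mathbf f}^2\le G'Pu_{\mathbf f}$ on $\mathcal F_\lambda$ for a constant $G'>0$, then $\mathbb E\sup_{\mathcal F_\lambda}(Pu_{\mathbf f}-2P_nu_{\mathbf f})\lesssim t^{2/(2+\rho)}$.*

*The constant in (a) depends only on $K,A,d$. That in (b) depends also on $G,G'$.*

**Proof.** Fix the sample and let $\|G\|_n^2=P_nG^2$, which we may assume positive. Each component of $\mathbf f\in\mathcal F_\lambda$ has the form $\lambda(Kv-1)$ with $v\in\mathcal V_c$. Apply (6) to each component, with $dQ=G^2dP_n/\|G\|_n^2$. This shows that the entropy of $\{u_{\mathbf f}\}$ in $L^2(P_n)$ is $\lesssim(\lambda\|G\|_n/\varepsilon)^\rho$.

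Let $\xi_i$ be independent random signs. For $\mathcal F'\subseteq\mathcal F_\lambda$, put $\hat r=\sup_{\mathcal F'}P_nu_{\mathbf f}^2\le\|G\|_n^2$. Since $\rho<2$, Dudley's entropy integral gives

$$\mathbb E_\xi\sup_{\mathcal F'}\Big|\frac1n\sum_i\xi_iu_{\mathbf f}(X_i,Y_i)\Big|\lesssim\sqrt t\,\|G\|_n^{\rho/2}\,\hat r^{(2-\rho)/4}.\tag{7}$$

Symmetrization and Jensen's inequality now yield (a).

For (b), let $R(r)$ be the expectation of the left side of (7) for $\mathcal F'=\{\mathbf f:Pu_{\mathbf f}^2\le r\}$. Symmetrization and contraction give $\mathbb E\hat r\lesssim r+R(r)$. Thus

$$R(r)\lesssim\sqrt t\,(r+R(r))^{(2-\rho)/4}.$$

Put $r_0=t^{2/(2+\rho)}$. Treating $R(r)\le r$ and $R(r)>r$ separately, we get $R(r)\lesssim\sqrt{r_0r}$ for $r\ge r_0$.

We use the following case of Bartlett et al. (2005, Theorem 3.3). Suppose a class satisfies $|u|\le G$, $Pu^2\le G'Pu$, and $G'R(r)\le\sqrt{r^*r}$ for $r\ge r^*$. Then for every $s>0$, with probability at least $1-e^{-s}$, all its members satisfy $Pu\le2P_nu+k(r^*+s/n)$, where $k$ depends only on $G,G'$.

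Take $r^*$ to be a large multiple of $r_0$ and integrate the tail. Since $1/n\le r_0$, (b) follows. ■

For $b\ge B$, let $\Gamma(b)=b+g'(g^{-1}(b))$. This number bounds both $\min\{g,b\}$ and its Lipschitz constant.

**Theorem 3.3** *Let Assumptions 2.1 and 3.1 hold, let $\lambda\ge1$ and $t\le1$, and let $\hat{\mathbf f}$ satisfy (1). There is $k=k(\phi,K,A,d)$ such that, for every measurable $b:\mathcal X\to[B,\infty)$,*

$$\psi(\Delta_n)\le\mathcal D(\lambda)+\varepsilon_n+\omega(b)+k\sqrt{t\,\big(1+\mathbb E[w(X)\Gamma(b(X))^2]\big)}.\tag{8}$$

*Under the conditions of Lemma 2.4, we also have*

$$\psi(\Delta_n)\lesssim\mathcal D(\lambda)+\varepsilon_n+t^{2/(2+\rho)}.\tag{9}$$

**Proof.** Take $u=\Psi^b$ and $G(x,y)=K\Gamma(B)+I_{\{y\ne j(x)\}}\Gamma(b(x))$ in Lemma 3.2. Then $PG^2\lesssim1+\mathbb E[w\Gamma(b)^2]$. Truncation lowers the loss, so for any fixed $\mathbf f_0\in\mathcal F_\lambda$,

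$$\mathcal E^b(\hat{\mathbf f})\le\mathcal E_n(\mathbf f_0)+\varepsilon_n+\sup_{\mathcal F_\lambda}|Pu_{\mathbf f}-P_nu_{\mathbf f}|.$$

Take expectations and then the infimum over $\mathbf f_0$. Lemma 3.2(a), Theorem 2.3 and Jensen's inequality give (8).

Likewise $\mathbb EP_n\ell_{\hat{\mathbf f}}\le\mathcal D(\lambda)+\varepsilon_n$, because $\sum_{c\ne Y}g_c^*(X)$ has mean $\mathcal E^*$. Lemma 2.4 and Lemma 3.2(b), with $G=K\Gamma(2b)$, give (9). ■

Consistency follows by taking $b$ constant.

**Theorem 3.4** *Let Assumptions 2.1 and 3.1 hold. Suppose that $\lambda_n\ge1$, $\mathcal D(\lambda_n)\to0$, $\varepsilon_n\to0$ and*

$$\lambda_n=o\big(n^{\frac12+\frac1{2d}}\big).$$

*Then $\Delta_n\to0$. This remains true if the distribution changes with $n$.*

**Proof.** The growth condition says that $t\to0$. Fix $s>0$ and let $b=B+g((K-1)s)$. By (4), $\omega(b)\le(K-1)g(-s)$ for every distribution. Hence (8) gives $\limsup\psi(\Delta_n)\le(K-1)g(-s)$. Let $s\to\infty$ and apply Lemma 2.2. ■

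The following examples are in the setting of Theorem 3.3.

**Example 3.5** *For $\phi(x)=e^{-x}$,*

$$\Delta_n\lesssim\sqrt{\mathcal D(\lambda)+\varepsilon_n}+t^{1/(2K)}.$$

**Proof.** The arithmetic–geometric mean inequality and its equality case give $W^*(\mathbf q)=K(\prod_cw_c)^{1/K}\le Kw^{1/K}$. Let $b=B+Kw^{1/K-1}$ where $w>t$, and $b=B$ elsewhere. Then $\omega(b)\le Kt^{1/K}$. Since $\Gamma(b)=2b$, we also have $1+w\Gamma(b)^2\lesssim t^{2/K-1}$. The last two terms of (8) are therefore $\lesssim t^{1/K}$. Apply Lemma 2.2. ■

For instance, if $\mathcal D(\lambda)\lesssim\lambda^{-\beta}$ and $\varepsilon_n=0$, the choice $\lambda_n=n^{1/(K\beta+\rho)}$ gives the polynomial rate $n^{-\beta/(2K\beta+2\rho)}$. Under (2), the term $\lambda_n^{-\beta}$ cannot decay faster than a power of $\ln n$.

**Example 3.6** *For $\phi(x)=(\frac1{K-1}-x)_+^p$,*

$$\Delta_n\lesssim\begin{cases}\mathcal D(\lambda)+\varepsilon_n+t^{1/2},&p=1,\\[2pt] \sqrt{\mathcal D(\lambda)+\varepsilon_n}+t^{1/(2+\rho)},&p>1.\end{cases}$$

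**Proof.** By (4) with $s=1/(K-1)$, we have $W^*\le bw$ for $b=B+g(1)$. For $p=1$, use (8). For $p>1$, the function $g$ is $C^1$, and $\zeta g'^2\le g''$ on $\{g\le2b\}$ except possibly at one point, where $\zeta=(p-1)/(2pb)$. So $e^{-\zeta g}$ is concave there, and (9) applies. Lemma 2.2 completes both cases. ■

**Example 3.7** *Let $\phi(x)=e^{-x}$ or $\phi(x)=\ln(1+e^{-x})$. If $w(X)\ge w_0>0$ almost surely, then $\Delta_n\lesssim\sqrt{\mathcal D(\lambda)+\varepsilon_n}+t^{1/(2+\rho)}$.*

**Proof.** For both losses $g'(u)^2/g''(u)=e^u$, which is bounded on every sublevel set of $g$. Thus (9) applies with $b=B/w_0$. ■

## 4. Sharpness of the Bounds

In this section we construct base classes for which the preceding bounds are attained. They are built from hyperplanes over finite fields, a standard source of lower bounds in discrepancy theory (see Matoušek, 1999).

For a prime $\nu$, call $D_\nu=(\mathbb Z/\nu\mathbb Z)^d$ a *block*. By Bertrand's postulate, every interval $[m_0,2^dm_0]$ with $m_0\ge1$ contains the size of a block. Let $h_{S,c,c'}$ be the classifier equal to $c$ on $S$ and to $c'$ elsewhere.

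**Lemma 4.1** *Let $D$ be a block of size $m$, and let $\sigma:D\to\{1,\dots,K\}$. Then $I_D\mathbf T(\sigma(\cdot))$ is a vote of total weight at most $2K^2m^{1/\rho}$ of classifiers $h_{S,c,c'}$, where each $S$ is $D$ or an affine hyperplane of $D$.*

**Proof.** Give $D=D_\nu$ the uniform probability measure. It has $(m-1)/(\nu-1)$ families of parallel hyperplanes. For each family, the mean-zero functions that are constant on its members form a space of dimension $\nu-1$. These spaces are orthogonal, because nonproportional linear forms are independent. Counting dimensions, they span all mean-zero functions.

An indicator function $u$ with mean $\bar u$ can therefore be written as

$$u=\bar u+\sum_S\alpha_SI_S,\qquad \sum_S\alpha_S^2=\nu\|u-\bar u\|_2^2\le\nu/4.$$

There are at most $2m$ hyperplanes, so $\bar u+\sum_S|\alpha_S|\le1+\sqrt{m\nu}\le2m^{1/\rho}$.

Apply this to each indicator in $\mathbf T(\sigma)=\sum_cI_{\{\sigma=c\}}\mathbf T(c)$. Remove negative coefficients by using $-\mathbf T(c)=\sum_{c'\ne c}\mathbf T(c')$. Finally, $I_S\mathbf T(c)=K^{-1}\sum_{c'}\mathbf T(h_{S,c,c'})$. ■

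Let $\mathcal X_1$ be the disjoint union of all blocks. Let $\mathcal X_2=\{1,\dots,K\}\times\mathbb N$, and call $\{l\}\times\mathbb N$ its $l$-th *row*. On the countable set $\mathcal X=\mathcal X_1\cup\mathcal X_2$, let $\mathcal H_d$ consist of two types of classifiers.

- **Type I.** It agrees on $\mathcal X_1$ with some $h_{S,c,c'}$, where $S$ is empty, a block, or a hyperplane of a block. On $\mathcal X_2$ it is an arbitrary constant.
- **Type II.** For some $l$ and some point $x$ in row $l$, it equals $l$ on $\mathcal X_1$, takes an arbitrary value at $x$, and is an arbitrary constant on $\mathcal X_2\setminus\{x\}$.

A nonempty trace of a hyperplane on a finite set is also the trace of the affine hull of at most $d$ of its points. So hyperplanes have at most $m^d+1$ traces on $m$ points, and $\mathcal H_d$ satisfies Assumption 3.1 with an absolute constant $A$.

The constant classifiers belong to $\mathcal H_d$, and their equally weighted vote is zero. Hence every vote of total weight at most $\lambda$ belongs to $\mathcal F_\lambda$.

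**Theorem 4.2** *Let Assumption 2.1 hold and $\mathcal H=\mathcal H_d$. There is $\lambda_0$ with the following property. For all $n$, all $\lambda\ge\lambda_0$ and every learning rule, some distribution with $\mathcal D(\lambda)=0$ and $w\ge1/4$ makes the expected excess error $\gtrsim\min\{t,1\}^{1/2}$. If $g''$ is continuous and positive on $[0,\infty)$, the exponent $1/2$ can be replaced by $1/(2+\rho)$.*

**Proof.** We use Assouad's method. For $0<a\le1/2$, let $\mathbf q^{c,a}$ have $c$-th component $a+(1-a)/K$ and other components $(1-a)/K$. Then $w\ge1/4$.

By symmetry and convexity, $W(\mathbf q^{c,a},\cdot)$ has a minimizer $s(a)\mathbf T(c)$, where $s(a)$ minimizes

$$(1-a)g((K-1)s)+(K-1+a)g(-s).$$

The derivative at $0$ is negative, so $s(a)>0$. Comparison with $s=0$ gives $s(a)\lesssim1$. The first-order condition gives

$$g'((K-1)s(a))\le\frac{1+a}{1-a}\,g'(0)\le(1+4a)g'(0).$$

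Thus $s(a)\lesssim a^\beta$, with $\beta=0$ in general and $\beta=1$ under the condition on $g''$.

Put $a=k\min\{t,1\}^{1/(2+\beta\rho)}$ with $k\le1/2$. Take a block $D$ of size $m\in[m_0,2^dm_0]$, where $m_0=1+4Kna^2$. For $\sigma:D\to\{1,2\}$, let $X$ be uniform on $D$ and $\mathbf q(x)=\mathbf q^{\sigma(x),a}$. We have

$$m^{1/\rho}s(a)\lesssim1+(na^{2+\beta\rho})^{1/\rho}\le1+k^{2/\rho}\lambda.$$

For $k$ small and $\lambda_0$ large, Lemma 4.1 gives $s(a)I_D\mathbf T(\sigma)\in\mathcal F_\lambda$. Hence $\mathcal D(\lambda)=0$.

If two labelings differ at one point, the Kullback–Leibler divergence between their sample laws is at most $2Kna^2/m\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So for uniformly random $\sigma$, any rule misses $\sigma(x)$ with probability at least $1/4$ at each $x\in D$. Each miss costs $a/m$, and some $\sigma$ has expected excess error at least $a/4$. ■

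Thus Examples 3.6 and 3.7 (for $w_0\le1/4$) are minimax optimal. Moreover, if $\lambda_n\to\infty$ violates the growth condition of Theorem 3.4, no rule is consistent uniformly over the distributions with $\mathcal D(\lambda_n)=0$.

We next show that the slower rate of Example 3.5 is attained. In a nearly noiseless region, the exponential loss rewards very large scores at points where no noisy label was observed. ERM spends its weight there and neglects a second region, where that weight is needed to classify correctly.

**Theorem 4.3** *Let $\phi(x)=e^{-x}$ and $\mathcal H=\mathcal H_d$. There is $\lambda_0$ with the following property. For all $n$, all $\lambda\ge\max\{\lambda_0,\ln n\}$ and every choice of exact minimizer in (1), some distribution with $\mathcal D(\lambda)=0$ satisfies*

$$\Delta_n\gtrsim\min\{t,1\}^{1/(2K)}.$$

**Proof.** We shall fix large constants $k_1,k_2\ge1$, then a small $\kappa\le1$, and finally a small $t_0$. All depend only on $K$ and $d$. The implicit constants below do not depend on $\kappa$. By Theorem 4.2 we may assume $t\le t_0$. Put

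$$\eta=k_1t,\qquad\tau=\eta^{1/K},\qquad a=\kappa\sqrt\tau.$$

*Step 1: the distribution.* Take a block $D$ of size $m\in[50n\eta,\,2^d\cdot50n\eta]$. Take a multiple $N$ of $2K$ in $[\lambda/(8a),\lambda/(4a)]$, which exists for small $t_0$. Let $D'\subset\mathcal X_2$ contain $N/K$ points of each row. In each row, set $\sigma(x)=1$ on half of these points and $\sigma(x)=2$ on the other half.

The law of $X$ is the equal mixture of the uniform laws on $D$ and $D'$. Let

$$\mathbf q(x)=\Big(1-\eta,\frac\eta{K-1},\dots,\frac\eta{K-1}\Big)\ \text{ on }D,\qquad \mathbf q(x)=\mathbf q^{\sigma(x),a}\ \text{ on }D'.$$

The optimal scores are $s_1\mathbf T(1)$ on $D$ and $s(a)\mathbf T(\sigma(x))$ on $D'$. Since $\eta\ge1/n$,

$$0<s_1=\frac1K\ln\frac{1-\eta/(K-1)}\eta\le\frac\lambda2,\qquad s(a)=\frac1K\ln\frac{K-1+a}{(K-1)(1-a)}\le2a.$$

The function $\mathbf f_0=s_1I_{\mathcal X_1}\mathbf T(1)$ is a type I vote of weight $s_1$. For each $x\in D'$, add weight $s(a)$, divided equally among the $K$ type II classifiers associated with $x$ that take the value $\sigma(x)$ there. These additions produce the optimal scores on $D'$. They cancel on $\mathcal X_1$, because the rows are equally represented. The total weight is at most $\lambda/2+2aN\le\lambda$. Hence $\mathcal D(\lambda)=0$.

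*Step 2: comparison with $\mathbf f_0$.* Let $n_{x,c}$ count the samples with $X_i=x$ and $Y_i\ne c$. Put

$$L_{x,c}=\frac{n_{x,c}}n\,e^{\hat f_c(x)},\qquad L_x=\sum_cL_{x,c}.$$

Then $\sum_xL_x=\mathcal E_n(\hat{\mathbf f})\le\mathcal E_n(\mathbf 0)=K-1$.

For $\mathbf v\in[0,\infty)^K$, let $\Phi(\mathbf v)=\sum_cv_c-K(\prod_cv_c)^{1/K}\ge0$. For all $c,c'$ and $\mu>0$,

$$(\sqrt{v_c}-\sqrt{v_{c'}})^2\le\Phi(\mathbf v)\lesssim\frac1\mu\sum_{l=1}^K(v_l-\mu)^2.\tag{10}$$

For the left inequality, replace $v_c$ and $v_{c'}$ by their geometric mean. For the right one, take $\mu=1$ by homogeneity. Near $(1,\dots,1)$ the function $\Phi$ is smooth, and its value and gradient vanish at that point. Away from it, use $\Phi(\mathbf v)\le\sum_cv_c$.

Write $\Phi_x=\Phi((L_{x,c})_c)$. Since $\hat{\mathbf f}(x)\in\Omega$, we have $\prod_cL_{x,c}=\prod_c(n_{x,c}/n)$. So $\mathcal E_n(\hat{\mathbf f})\le\mathcal E_n(\mathbf f_0)$ can be rewritten as

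$$\sum_{x\in D}L_x+\sum_{x\in D'}\Phi_x\le Z:=\frac1n\sum_{i:X_i\in D}\Psi_{Y_i}(s_1\mathbf T(1))+\frac1n\sum_{x\in D'}\Phi((n_{x,c})_c).\tag{11}$$

The first term of $Z$ has mean at most $K\tau/2$. For $x\in D'$ and $\mu=n(K-1)/(2NK)$, the binomial variable $n_{x,c}$ satisfies

$$\mathbb E(n_{x,c}-\mu)^2\le\frac n{2N}+\Big(\frac{na}{2N}\Big)^2.$$

By (10), the second term of $Z$ has mean $\lesssim N/n+a^2$. Now $a^2\le\tau$. Also $\lambda/n\le t\le\eta$, so $N/n\le\tau^{K-1/2}/(4\kappa)\le\tau$ for small $t_0$. Thus $\mathbb EZ\lesssim\tau$, with a constant depending only on $K$.

*Step 3: the loss remaining at points without noisy labels.* Put $\Theta=k_2\tau/\eta=k_2\tau^{1-K}$. Apply Lemma 3.2(a) with

$$G=I_{\{x\in D,\,y\ne1\}},\qquad u_{\mathbf f}=G\cdot\min\{e^{f_1(x)}/\Theta,1\}.$$

Here $PG^2=\eta/2$, and $P_nu_{\hat{\mathbf f}}\le Z/\Theta$ by (11). Let $\pi$ be the fraction of $x\in D$ with $e^{\hat f_1(x)}\ge\Theta$. Since $Pu_{\hat{\mathbf f}}\ge\eta\pi/2$,

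$$\mathbb E\pi\lesssim\frac1\eta\Big(\frac\tau\Theta+\sqrt{t\eta}\Big)=k_2^{-1}+k_1^{-1/2}.$$

The implicit constant is independent of $k_1$ and $k_2$. Fix them so that $\mathbb E\pi\le1/100$.

The expected fraction of points of $D$ carrying a sample label other than $1$ is at most $n\eta/(2m)\le1/100$. By Chebyshev's inequality, the expected fraction carrying fewer than $n/(4m)$ samples is at most $8m/n$. This is at most $1/100$ for small $t_0$.

Call $x\in D$ *good* if it has none of these three properties. With probability at least $0.94$, at least $m/2$ points are good. At a good point, $L_{x,1}=0$ and

$$L_x\ge\frac1{4m}\sum_{c\ne1}e^{\hat f_c(x)}\ge\frac1{4m}e^{-\hat f_1(x)/(K-1)}\ge\frac{\Theta^{-1/(K-1)}}{4m}\gtrsim\frac\tau m.$$

Applying Markov's inequality to $Z$, we obtain an event of probability at least $1/2$ on which

$$Z\lesssim\tau,\qquad\sum_{x\text{ good}}L_x\gtrsim\tau.\tag{12}$$

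We work on this event from now on.

*Step 4: the allocation of weight.* Put $J_x(c)=L_x-KL_{x,c}$, so that $\sum_cJ_x(c)=0$. The derivative of $\mathcal E_n$ at $\hat{\mathbf f}$ in the direction $\mathbf T(h)$ is $-J(h)$, where $J(h)=\sum_xJ_x(h(x))$.

Fix a representation $\hat{\mathbf f}=\sum_j\beta_j\mathbf T(h_j)$ with positive weights summing to $\lambda$. Weight can be moved from $h_j$ to any member of $\mathcal H_d$. Hence every $h_j$ maximizes $J$ over $\mathcal H_d$.

Let $\gamma\ge0$ be the maximum of $\sum_{x\in D}J_x(h(x))$ over type I classifiers. This sum is linear in $\mathbf T(h)$. Lemma 4.1, applied to the labeling $x\mapsto\arg\max_cJ_x(c)$, therefore gives

$$2K^2m^{1/\rho}\gamma\ge\sum_{x\in D}\max_cJ_x(c)\ge\sum_{x\text{ good}}L_x.$$

Since $m^{1/\rho}\lesssim\lambda$, (12) yields $\gamma\gtrsim\tau/\lambda$.

Choose $l$ with $\sum_{x\in D}J_x(l)\le0$. Call a point $x\in D'$ in row $l$ *served* if some $h_j$ takes a value $c$ at $x$ and a different value $c'$ on $\mathcal X_2\setminus\{x\}$. Such an $h_j$ equals $l$ on $D$. Compare it with a type I classifier that attains $\gamma$ and equals $c'$ on $\mathcal X_2$. Maximality of $J(h_j)$ and (10) give

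$$\gamma\le J_x(c)-J_x(c')=K(L_{x,c'}-L_{x,c})\le K\sqrt{2L_x\Phi_x}.$$

Sum over the $N_1$ served points. By the Cauchy–Schwarz inequality, (11) and (12),

$$N_1\gamma\le K\sqrt{2(K-1)Z}\lesssim\sqrt\tau.$$

Thus $N_1\lesssim\lambda/\sqrt\tau=\kappa\lambda/a\le8\kappa N$. Fix $\kappa$ so that $N_1\le N/(4K)$.

All unserved points of $D'$ in row $l$ have the same score vector, and hence the same predicted label. At least one of the labels $1,2$ differs from this prediction, and it is the Bayes label at $N/(2K)$ points of the row. So at least $N/(4K)$ points receive a wrong label, each at cost $a/(2N)$. It follows that

$$\Delta_n\ge\frac a{16K}\ge\frac{\kappa}{16K}\,t^{1/(2K)}.\qquad■$$

**Remark 4.4** *For $\phi(x)=e^{-x}$, in the setting of Theorem 3.3, another rule with values in $\mathcal F_\lambda$ has expected excess error $\lesssim t^{1/(2+\rho)}$ whenever $\mathcal D(\lambda)=0$. Since $2+\rho<2K$, exponential loss ERM misses the minimax rate by a power of $t$ for every $K\ge2$.*

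**Proof.** Let $Q_c(\mathbf v)=1-(K-1)e^{-v_c}/\sum_le^{-v_l}$, and let $\mathbf e_y$ be the $y$-th unit vector. Choose $\tilde{\mathbf f}\in\mathcal F_\lambda$ minimizing $P_n|\mathbf e_y-\mathbf Q(\mathbf f(x))|^2$. The functions

$$u_{\mathbf f}=|\mathbf e_y-\mathbf Q(\mathbf f(x))|^2-|\mathbf e_y-\mathbf q(x)|^2$$

are bounded and Lipschitz in $\mathbf f(x)$, and $Pu_{\mathbf f}^2\lesssim\mathbb E|\mathbf Q(\mathbf f)-\mathbf q|^2=Pu_{\mathbf f}$.

The continuous function $W(\mathbf q,\mathbf v)-W^*(\mathbf q)$ vanishes only when $\mathbf q=\mathbf Q(\mathbf v)$. Members of $\mathcal F_\lambda$ take values in a fixed compact set, so $\mathcal D(\lambda)=0$ implies $\inf_{\mathcal F_\lambda}Pu_{\mathbf f}=0$. Lemma 3.2(b) now gives $\mathbb EPu_{\tilde{\mathbf f}}\lesssim t^{2/(2+\rho)}$. Since $\mathbf Q$ preserves the order of the components, the excess error of $C(\tilde{\mathbf f})$ is at most $2(Pu_{\tilde{\mathbf f}})^{1/2}$. ■

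The distributions in Theorems 4.2 and 4.3 depend on $n$. The exponent in Theorem 3.4 cannot be raised for a fixed distribution either.

**Example 4.5** *Let Assumption 2.1 hold, $\lambda_n\to\infty$ and $\limsup\lambda_n^\rho/n=\infty$. There are a class satisfying Assumption 3.1, a single distribution with $\mathcal D(\lambda)\to0$, and estimators satisfying (1) with $\varepsilon_n\to0$, such that $\limsup\Delta_n\ge1/2$.*

**Proof.** Choose inductively $n_1<n_2<\cdots$ and blocks of sizes $m_k\in[2n_k,2^{d+1}n_k]$ such that

$$s_k:=\frac{\lambda_{n_k}}{2K^2m_1\cdots m_{k-1}\,m_k^{1/\rho}}\ge k.$$

Let $\mathcal X$ be the product of these blocks with the uniform product measure, and let $Y=1$. A cylinder of depth $k$ fixes the first $k$ coordinates. Use the classifiers $h_{S,c,c'}$, where $S$ is either a cylinder or the part of a cylinder of depth $k-1$ whose $k$-th coordinate lies in a given hyperplane.

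Cylinders are nested or disjoint, so they have at most $2m$ nonempty traces on $m$ points. Any other nonempty trace is determined by at most $d$ of its points, chosen so that their $k$-th coordinates span the same affine hull. Indeed, these points determine $k$, the common prefix and the hull. Thus Assumption 3.1 holds. Also $\mathcal D(\lambda)\le(K-1)g(-\lambda)\to0$.

For $n=n_k$, let $\sigma=1$ on the cylinders of depth $k$ that contain a sample point, and $\sigma=2$ elsewhere. Lemma 4.1, applied within each cylinder of depth $k-1$, gives $\hat{\mathbf f}=s_k\mathbf T(\sigma)\in\mathcal F_{\lambda_n}$. Its empirical risk is $(K-1)g(-s_k)\to0$, while its error is at least $1-n_k/m_k\ge1/2$. For the other $n$, take $\hat{\mathbf f}=\lambda_n\mathbf T(1)$. ■

We have not determined the dependence of the constants on $K$, nor the exact rate for the logit loss when $w$ is not bounded away from zero.
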